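# A Fatou Theorem for Barrier Smoothing Functions of Projections onto Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Sun smoothed the projection onto a convex set by a barrier and proved Jacobian consistency for twice continuously differentiable constraints with independent active gradients. This paper asks what remains true for an arbitrary boundary. We consider any closed convex set with nonempty interior and no lines, and any affinely invariant self-concordant barrier that depends continuously on the set, such as the universal or entropic barrier. At almost every point, the smoothed Jacobian converges nontangentially to the Jacobian of the projection. The same holds for the logarithmic barrier of twice continuously differentiable convex constraints under the Slater condition alone. Examples show that one cannot include all points of differentiability, all self-concordant barriers, or unrestricted limits. For the barriers covered, a smoothing Newton method is locally superlinearly convergent for almost every constant perturbation of a continuously differentiable variational inequality problem.

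**Key Words.** Variational inequality problems, smoothing functions, Jacobian consistency, self-concordant barriers, nontangential convergence.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, let $\Pi$ be the Euclidean projection onto $X$, and consider the normal equation
$$H(z):=F(\Pi(z))+z-\Pi(z)=q, \tag{1}$$
where $F$ is continuously differentiable on an open set containing $X$. The solutions of (1) project onto the solutions of the variational inequality problem for $F-q$ on $X$. Qi and Sun (Ref. 1) smoothed (1) by replacing $\Pi$ with
$$y(\epsilon,z):=\arg\min_y\ \{\tfrac12\|y-z\|^2+\epsilon^2f(y)\}, \tag{2}$$
in the case
$$X=\{y\mid g_i(y)\le0,\ i=1,\dots,m\},\qquad f=-\sum_i\log(-g_i). \tag{3}$$
Here, the $g_i$ are convex $C^2$ functions satisfying the Slater condition. They showed that, if the active gradients at $\Pi(x)$ are linearly independent, then every limit of $y'_z(\epsilon,z)$ as $(\epsilon,z)\to(0,x)$ lies in the Clarke Jacobian $\partial\Pi(x)$. Properties of this kind are known as Jacobian consistency (Ref. 2).

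Formula (2) makes sense for other barriers. Every $X$ without lines has, for example, the universal barrier (Ref. 3) and the entropic barrier (Ref. 4). Also, $\Pi$ is differentiable almost everywhere, however irregular $X$ may be. Does barrier smoothing recover $\Pi'$ almost everywhere? For smoothing by convolution, this is classical. But (2) is not an average of $\Pi$, and its uniform convergence gives only weak convergence of the Jacobians.

By analogy with the boundary behavior of harmonic functions, we call $x$ a *Fatou point* if $\Pi$ is differentiable at $x$ and
$$y(\epsilon,z)-\Pi(z)=o(\epsilon),\qquad y'_z(\epsilon,z)\to\Pi'(x), \tag{4}$$
whenever $\epsilon\downarrow0$ and $z-x=O(\epsilon)$. Such an approach to $(0,x)$ is called nontangential.

Our main result is that almost every point is a Fatou point, for every $X$ without lines and every *natural* barrier. This means a self-concordant barrier assigned to such sets in an affinely invariant and continuous way. The universal and entropic barriers are natural. We also prove the same conclusion for (3), with no rank condition.

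The closest earlier results need structure on $X$. Fiacco (Ref. 5) proved the convergence of barrier sensitivities under linear independence, strict complementarity, and a second-order condition. Chua and Li (Ref. 6) developed barrier smoothing for convex cones. Chua and Hien (Ref. 7) obtained superlinear convergence when the gradient of the barrier is definable in an o-minimal structure. For arbitrary convex bodies, the almost everywhere asymptotics of cap volumes are known (Ref. 8). That argument compares the boundary with an osculating ellipsoid, and points with a zero curvature simply contribute zero. In (4), zero, finite, and infinite curvatures can occur together on a set of positive measure, and the finite ones must be recovered exactly. We know of no earlier result of the form (4) for arbitrary convex sets.

The proof borrows affine rescaling from Benzécri (Ref. 9), covering by sets adapted to a convex function from Caffarelli and Gutiérrez (Ref. 10), and the barrier metric from Nesterov and Todd (Ref. 11). Lemma 4.1 is a version of the near monotonicity of central paths (Ref. 12). For a different treatment of typical faces, see Ref. 13. The main new step is to show that, at almost every point, each rescaled limit of $X$ has affine symmetries along all directions of finite nonzero curvature. A natural barrier inherits these symmetries, and this forces (4).

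Section 2 contains preliminaries. Section 3 treats the logarithmic barrier, and Section 4 treats general convex sets. Section 5 gives counterexamples. Section 6 applies the results to a smoothing Newton method, and Section 7 contains some final remarks.

## 2. Preliminaries

We write $|\cdot|$ for Lebesgue measure, $N_X$ for the normal cone, $h_X$ for the support function, and $\Sigma_X$ for the interior of $\operatorname{dom}h_X$.

**2.1. Barrier Smoothing Functions.** Every barrier $f$ below is convex and $C^2$ on $\operatorname{int}X$, tends to $+\infty$ at the boundary, and satisfies
$$\nabla f(y)^T(y'-y)\le\nu,\qquad y\in\operatorname{int}X,\ y'\in X, \tag{5}$$
for some $\nu$. For (3), convexity gives $\nu=m$. The map $y=y(\epsilon,\cdot)$ is a diffeomorphism of $\mathbb R^n$ onto $\operatorname{int}X$, with
$$z=y+\epsilon^2\nabla f(y),\qquad y'_z=(I+\epsilon^2\nabla^2f(y))^{-1}. \tag{6}$$
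Combining (5) with $(z-\Pi(z))^T(y-\Pi(z))\le0$ gives the known bound
$$\|y(\epsilon,z)-\Pi(z)\|\le\sqrt\nu\,\epsilon. \tag{7}$$
By (6), interior points of $X$ are Fatou points. The boundary is a null set, so only points outside $X$ need attention. Since $\Pi$ is a gradient, $\Pi'$ is symmetric wherever it exists.

**2.2. Self-Concordance.** Let $\mathcal X$ be the class of closed convex sets in $\mathbb R^n$ with nonempty interior and no lines. Let $f$ be a $\nu$-self-concordant barrier for $X\in\mathcal X$. Put $\|d\|_y^2=d^T\nabla^2f(y)d$, and let $d_f$ be the associated Riemannian distance.

We use the following standard facts (Refs. 3 and 14). The Hessian is positive definite, (5) holds, and $y+d\in X$ whenever $\|d\|_y\le1$. For interior points $y,y'$,
$$\nabla^2f(y')\preceq e^{2d_f(y,y')}\nabla^2f(y), \tag{8}$$
$$(\nabla f(y')-\nabla f(y))^T(y'-y)\ge\max\{\|y'-y\|_y-1,\ d_f(y,y')^2\}. \tag{9}$$
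The last bound is the Cauchy–Schwarz inequality on the segment $[y,y']$. Applying (5) and (9) at the midpoint of this segment gives
$$\|y'-y\|_y+\nabla f(y)^T(y'-y)\le\kappa:=2\nu+2,\qquad y'\in X. \tag{10}$$

**2.3. Natural Barriers.** Convergence of sets is meant in the sense of Painlevé and Kuratowski (Ref. 15). For $X\in\mathcal X$, let $\tilde X$ be the closed cone generated by $\{1\}\times X$. It is proper, i.e., pointed with nonempty interior, and its polar is $\{(-\tau,s)\mid h_X(s)\le\tau\}$.

If $X_k\to X$ in $\mathcal X$, then these cones and their polars converge. Hence, for $\eta^*\in\operatorname{int}X$ and $\sigma^*\in\Sigma_X$, there are $r,C>0$ such that, for large $k$,
$$\{\eta\mid\|\eta-\eta^*\|\le r\}\subseteq X_k\subseteq\{\eta\mid\sigma^{*T}\eta+r\|\eta\|\le C\}. \tag{11}$$

**Definition 2.1.** An assignment of a self-concordant barrier $f_X$ to each $X\in\mathcal X$ is *natural* if:

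(i) for every invertible affine map $T$, the function $f_{TX}\circ T-f_X$ is constant, and it is zero when $\det T=1$;

(ii) $X_k\to X$ in $\mathcal X$ implies $f_{X_k}\to f_X$ pointwise on $\operatorname{int}X$.

The universal barrier is $\log|(X-y)^\circ|$. The entropic barrier is the conjugate of $s\mapsto\log\int_Xe^{s^Ty}dy$. Both are $n$-self-concordant barriers (Refs. 16 and 17); in the entropic case, the defining moment inequalities pass from bounded to unbounded sets by exhaustion.

Both are natural. Property (i) is a change of variables. For the universal barrier, (ii) follows from the continuity of polarity and volume. For the entropic barrier, the integrals converge on $\Sigma_X$ by (11), and they tend to $+\infty$ elsewhere by Fatou's lemma. Thus, their logarithms epi-converge, and so do the conjugates (Ref. 15, Theorems 7.17 and 11.34). This gives (ii).

## 3. Smoothing Functions for Finitely Many Constraints

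**Theorem 3.1.** Let $X$ and $f$ be given by (3), with convex $C^2$ functions $g_i$ satisfying the Slater condition. Then, almost every point is a Fatou point.

**Proof.** For an index set $\beta$, let $\mathcal M_\beta$ be the manifold on which the $g_i$, $i\in\beta$, vanish and have independent gradients. In the $n$-dimensional manifold $\mathcal M_\beta\times\mathbb R^\beta$, consider the points $(y,\mu)$ at which:

(a) some $\mu_i$ is zero; or

(b) some $g_j|_{\mathcal M_\beta}$ vanishes at $y$, but its first two derivatives do not both vanish.

These form a null set, because the derivative of a $C^1$ function vanishes almost everywhere on its zero set. Their image under the $C^1$ map $(y,\mu)\mapsto y+\sum_\beta\mu_i\nabla g_i(y)$ is also null. Fix $x\notin X$ outside all these images.

Let $\mathcal I$ be the active set at $\bar y=\Pi(x)$. By the Carathéodory theorem, $x-\bar y$ is a nonnegative combination of a basis $\{\nabla g_i(\bar y)\}_{i\in\beta}$, $\beta\subseteq\mathcal I$, of the span of the active gradients. As (a) is excluded, all the coefficients are positive. Perturbing them, we get
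$$x-\bar y=\sum_{i\in\mathcal I}\bar\lambda_i\nabla g_i(\bar y),\qquad\bar\lambda_i>0.$$
Let $\mathcal T$ be the tangent space of $\mathcal M_\beta$ at $\bar y$. As (b) is excluded, $\sum_{\mathcal I}c_i\nabla g_i(\bar y)=0$ implies that the form $\sum_{\mathcal I}c_i\nabla^2g_i(\bar y)$ vanishes on $\mathcal T$. So, the restriction of $I+\sum_{\mathcal I}\lambda_i\nabla^2g_i(\bar y)$ to $\mathcal T$ is the same for all multipliers $\lambda$. Let $P$ be its inverse on $\mathcal T$, extended by zero on $\mathcal T^\perp$.

Let $z-x=O(\epsilon)$, $y=y(\epsilon,z)$, and $\lambda_i=-\epsilon^2/g_i(y)$. By (7), $y-\bar y=O(\epsilon)$. The Slater condition bounds $\lambda$, its accumulation points are multipliers, and $\lambda_i=O(\epsilon^2)$ for $i\notin\mathcal I$. By convexity and (5),
$$-\sum_{\mathcal I}\bar\lambda_ig_i(y)\le(x-\bar y)^T(\bar y-y)=(z-y)^T(\bar y-y)+O(\epsilon^2)\le O(\epsilon^2).$$
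Hence, the $\lambda_i$, $i\in\mathcal I$, stay away from zero, and $y$ is within $O(\epsilon^2)$ of some $\hat y\in\mathcal M_\beta$. In particular, $y-\bar y$ is within $O(\epsilon^2)$ of $\mathcal T$. Projecting $z-y=\sum\lambda_i\nabla g_i(y)$ onto $\mathcal T$ and expanding at $\bar y$ gives
$$y(\epsilon,z)=\bar y+P(z-x)+o(\epsilon). \tag{12}$$
Take $\epsilon=\delta\|z-x\|$ in (7) and (12), with $\delta>0$ arbitrarily small. This shows that $\Pi'(x)=P$, and the first part of (4) follows.

By (6), for any $e\in\mathbb R^n$, the vector $y'_ze$ minimizes
$$d^T\Big(I+\sum\lambda_i\nabla^2g_i(y)\Big)d-2e^Td+\epsilon^{-2}\sum(\lambda_i\nabla g_i(y)^Td)^2$$
over $d$. It is bounded, and the last term forces its limits into $\mathcal T$. Conversely, each $t\in\mathcal T$ is a limit of vectors $\hat t$ tangent to $\mathcal M_\beta$ at $\hat y$. As (b) is excluded, $\nabla g_i(y)^T\hat t=o(\epsilon)$ for $i\in\mathcal I$, so the last term tends to zero at $\hat t$. Thus, every limit of $y'_ze$ minimizes the limit of the first two terms over $\mathcal T$, and equals $Pe$. □

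## 4. Smoothing Functions for General Convex Sets

In this section, $X\in\mathcal X$ and $f$ is a self-concordant barrier. We first prove a density theorem and a result on symmetries of cones, and then combine them.

**4.1. Density Theorem.** For $y=y(\epsilon,z)$, put
$$A(\epsilon,z)=\nabla^2f(y)^{-1/2},\qquad B(\epsilon,z)=\epsilon^2\nabla^2f(y)^{1/2}.$$
Then,
$$AB=\epsilon^2I,\qquad y'_z=A(A+B)^{-1},\qquad(A+B)^2=A^2+2\epsilon^2I+B^2. \tag{13}$$
The distance $d_\epsilon(z,z'):=d_f(y(\epsilon,z),y(\epsilon,z'))$ has line element $\|(A+B)^{-1}dz\|$. In particular, $d_\epsilon(z,z')\le\|z-z'\|/(2\epsilon)$. We denote its open balls by $\mathcal B_\epsilon(z,r)$. They may be very elongated, and they need not shrink to points as $\epsilon\downarrow0$.

**Lemma 4.1.** If $\epsilon'\le\epsilon$, then $A(\epsilon',z)^2\preceq4\kappa^2A(\epsilon,z)^2$, and likewise for $B$. Consequently, $d_\epsilon\le2\kappa d_{\epsilon'}$.

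**Proof.** Let $y=y(\epsilon,z)$ and $y'=y(\epsilon',z)$, and put
$$c=\epsilon^2\nabla f(y)^T(y-y'),\qquad c'=\epsilon'^2\nabla f(y')^T(y'-y).$$
By (6), $c+c'=-\|y-y'\|^2$. By (5), both numbers are at least $-\kappa\epsilon^2$. So, both are at most $\kappa\epsilon^2$.

If $\|d\|_{y'}\le1$, averaging (10) over the points $y'\pm d$ gives $\|d\|_y\le\kappa+c/\epsilon^2\le2\kappa$. If $\|d\|_y\le1$, the same argument at $y'$ gives $\|d\|_{y'}\le2\kappa\epsilon^2/\epsilon'^2$. These are the two matrix inequalities. The last claim follows from (13). □

**Proposition 4.1.** There are numbers $\delta_l>0$ with the following property. Let $S_l$, $l=1,2,\dots$, be measurable sets with $|\mathbb R^n\setminus S_l|\le\delta_l$. Then, for almost every $x$ and all sufficiently large $l$, every ball $\mathcal B_\epsilon(z,l)$ containing $x$ satisfies
$$|\mathcal B_\epsilon(z,l)\setminus S_l|\le l^{-1}\det(A+B)(\epsilon,z). \tag{14}$$

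**Proof.** By (8) and (13), $(A+B)^2$ changes by at most the factor $e^{2r}$ along a curve of length $r$. Hence, $|\mathcal B_\epsilon(z,r)|\le C(r)\det(A+B)(\epsilon,z)$.

Let $\mathcal U_l$ be the union of all the balls that violate (14). Cover a compact subset of $\mathcal U_l$ by finitely many of them, and select disjoint ones greedily in order of decreasing $\epsilon$. By Lemma 4.1, the selected balls cover the compact set once their radii are increased to $(1+4\kappa)l$. Therefore,
$$|\mathcal U_l|\le C((1+4\kappa)l)\,l\,\delta_l.$$
Choose $\delta_l$ to make this summable, and apply the Borel–Cantelli lemma. □

**4.2. Symmetries of Cones.** Let $K$ be a proper cone in a Euclidean space with an orthogonal decomposition $E=V\oplus U\oplus W$. Let $V_0\subseteq V$ and $W_0\subseteq W$ be nonzero subspaces. Subscripts denote orthogonal projections, and we abbreviate $v_0=v_{V_0}$, $p_0=p_{W_0}$.

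Let $\Omega_V,\Omega_{V_0}$ be the projections of $\operatorname{int}K$, and let $\Omega_W,\Omega_{W_0}$ be those of $\operatorname{int}K^\circ$. On $\Omega=\Omega_V\times U\times\Omega_W$, define
$$K(v,u)=\{y\in K\mid y_V=v,\ y_U=u\},\qquad L(v,u,p)=\sup\{p^Ty\mid y\in K(v,u)\}.$$
A *pair over* $(v,u,p)$ is a point $(y,s)\in K(v,u)\times K^\circ$ with $s_W=p$ and $s^Ty=0$.

The function $L$ is concave in $(v,u)$, convex in $p$, and positively homogeneous in each of these two arguments. If it is finite on $\Omega$, then it is locally Lipschitz (Ref. 18, Theorem 35.1), and the pairs are described by
$$y_W\in\partial_pL,\qquad(s_V,s_U)\in\partial_{(v,u)}(-L). \tag{15}$$
In that case, pairs exist over every point of $\Omega$ and are locally bounded.

A point $y\in K$ with $y_{V_0}\in\Omega_{V_0}$ *splits* if, whenever $y_{V_0}=c+c'$ with $c,c'\in\Omega_{V_0}$, some $y'\in K\cap(y-K)$ has $y'_{V_0}=c$. Splitting in $K^\circ$ is defined in the same way, with $W_0$ in place of $V_0$.

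**Proposition 4.2.** Suppose that:

(a) on $\Omega$, with $Q$ positive definite,
$$L(v,u,p)=-\tfrac12u^TQ(v_0,p_0)u+a(v,p)^Tu+b(v,p); \tag{16}$$

(b) over each point of a dense subset of $\Omega$, there is a pair whose two members split.

Then, for almost every $(\bar v,\bar p)\in\Omega_{V_0}\times\Omega_{W_0}$ and every $\alpha\in U$, there are linear automorphisms $\Gamma_t$ of $K$, $t\in\mathbb R$, that have determinant one and preserve $V_0$-components. If $y_{V_0}=\bar v$, then $\Gamma_ty$ is a polynomial in $t$ with $\Gamma_0y=y$. If also $y_V\in\Omega_V$, $s_W\in\Omega_W$, and $s_{W_0}=\bar p$, then
$$\frac d{dt}s^T\Gamma_ty\Big|_{t=0}=\alpha^T\big(s_U-Q(\bar v,\bar p)y_U+a(y_V,s_W)\big). \tag{17}$$
The exceptional set can be taken invariant under positive scaling of $\bar v$.

**Proof.** By (15), pairs satisfy $s_U=Qu-a$. Thus, the analogue of $L$ for $K^\circ$ is $-\frac12(s_U+a)^TQ^{-1}(s_U+a)-b$. It follows that the hypotheses are symmetric under the exchange of $(K,V,V_0)$ and $(K^\circ,W,W_0)$.

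Call a point of $K(v,u)$ *exposed* if it is the unique maximizer of some $p\in\Omega_W$. We use twice the following fact:

(F) A closed convex subset of $K(v,u)$ that contains the exposed points and is stable under adding $K\cap W$ equals $K(v,u)$.

Indeed, the two support functions on $W$ agree almost everywhere on $\Omega_W$. Both are infinite outside $\overline{\Omega_W}$, which is the polar of $K\cap W$ in $W$.

*Step 1: all points split.* Among the points of $K$ lying over $\Omega_{V_0}$, those that split form a relatively closed set, since the sets $K\cap(y-K)$ are locally bounded. This set is convex for fixed $y_{V_0}$ and is stable under adding $K\cap W$. By (b) and a passage to the limit, it contains all the exposed points. By (F), it contains $\operatorname{int}K$, and hence all points over $\Omega_{V_0}$.

Since $K\cap(y-K)$ is bounded, it follows that $\Omega_{V_0}\ne V_0$, so $0\notin\Omega_{V_0}$. Taking $c=\mu\bar v-\mu'y_{V_0}$ with $0<\mu'\ll\mu\ll1$, we also obtain:

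(S) Given $\bar v\in\Omega_{V_0}$, each $y\in K$ over $\Omega_{V_0}$ is a sum of two points of $K$, some strictly positive combination of which has $V_0$-component $\bar v$.

All of this holds for $K^\circ$ as well.

*Step 2: a flow of pairs.* The functions $Q,a,b$ are locally Lipschitz. By the theorems of Rademacher and Fubini, for almost every $(\bar v,\bar p)$, they are differentiable at a dense set of points of the slice $\{v_0=\bar v,\ p_0=\bar p\}$. This condition is invariant under scaling of $\bar v$. Fix such a slice, on which $Q$ is constant.

Let $\Theta$ consist of all $\theta=(v,u,p)$ with $(v,p)$ in this dense set. There is a unique pair $(y_t^\theta,s_t^\theta)$ over $(v,u+t\alpha,p)$, and it is polynomial in $t$ by (15) and (16). We omit the subscript when $t=0$.

On the slice, $t\alpha^Ta+b$ is concave in $v$ and convex in $p$ for every real $t$. Hence, $\alpha^Ta$ is the restriction of a biaffine function $\beta(v,p)$. With $\gamma=\alpha^TQ\alpha$, we have there
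$$L(v,u+t\alpha,p)-L(v,u,p)=t(\beta(v,p)-\alpha^TQu)-\gamma t^2/2.$$
Put $\chi(y,s)=\alpha^T(s_U-Qy_U)+\beta(y_V,s_W)$. Differentiate the last identity along the slice and use Euler's identity for $L$. For all $y,s\in E$ with $y_{V_0}=\bar v$ and $s_{W_0}=\bar p$, this gives
$$s^T(y_t^\theta-y^\theta)=t\chi(y^\theta,s)-\gamma t^2/2, \tag{18}$$
$$(s_t^\theta-s^\theta)^Ty=-t\chi(y,s^\theta)-\gamma t^2/2. \tag{19}$$
Since $\chi(y,s_t^\theta)=\chi(y,s^\theta)+t\gamma$, the product $(s_t^\theta)^Ty_t^{\theta'}$ is independent of $t$ for all $\theta,\theta'\in\Theta$.

*Step 3: automorphisms of two sections.* Let
$$E_1=\{y\mid y_{V_0}\in\mathbb R\bar v\},\qquad E_2=\{s\mid s_{W_0}\in\mathbb R\bar p\}.$$
Call the points $y^\theta$ and the points of $K\cap W$ *generators*. Each generator $g$ has an orbit $g_t$, which is $y_t^\theta$ in the first case and constant in the second. In both cases, $(s_t^\theta)^Tg_t$ is constant for every $\theta\in\Theta$.

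We claim that the closed convex cone spanned by the generators is $K\cap E_1$. Let $v_0=\bar v$, let $y\in K(v,u)$ be exposed by $p$, and let $(y,s)$ be a pair over $(v,u,p)$. Applying (S) to $s$ gives $\bar s\in K^\circ$ with $\bar s_{W_0}=\bar p$ and $\bar s_W\in\Omega_W$, which vanishes on the same points of $K$ as $s$. So, $\bar s_W$ also exposes $y$, and $y$ is a limit of points $y^\theta$. By (F), the cone contains $K(v,u)$. It therefore contains $E_1\cap\operatorname{int}K$, which proves the claim.

Suppose that a finite combination $\sum c_ig^i$ of generators lies in $W_0$. The coefficients of the points $y^\theta$ then sum to zero and annihilate their $V$- and $U$-components. By (18), $\sum c_ig_t^i\in W_0$ for all $t$.

Fix $\theta$, and take $\pi$ with $\pi,\bar p-\pi\in\Omega_{W_0}$. By Step 1, there is $s'_t\in K^\circ\cap(s_t^\theta-K^\circ)$ with $W_0$-component $\pi$. Then,
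$$(s_t^\theta)^Tg_t^i\le(s'_t)^Tg_t^i\le0,$$
and the left side is constant. Hence, $\pi^T\sum c_ig_t^i=\sum c_i(s'_t)^Tg_t^i$ is bounded in $t$. Such $\pi$ fill an open set, so the polynomial $\sum c_ig_t^i$ is bounded, and thus constant.

It follows that $g\mapsto g_t$ extends to a linear map $\Gamma_t$ of $E_1$ that is the identity on $W_0$. These maps form a polynomial one-parameter group, so they have determinant one. They preserve $K\cap E_1$, and (17) follows from (18) by linearity.

By symmetry, there are automorphisms $\Gamma_t^*$ of $K^\circ\cap E_2$ that send $s^\theta$ to $s_t^\theta$ and fix $V_0$ and $K^\circ\cap V$ pointwise. Checking on generators, we find that $(\Gamma_t^*s)^T\Gamma_ty=s^Ty$ for $y\in E_1$ and $s\in E_2$.

*Step 4: extension to $K$.* Fix $t$. Extend $\Gamma_t$ linearly to $E$ so that the last identity holds for all $y\in E$ and $s\in E_2$. The extension preserves $V_0$-components, so it has determinant one. The cone $K'=\Gamma_tK$ satisfies
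$$K'\cap E_1=K\cap E_1,\qquad K'^\circ\cap E_2=K^\circ\cap E_2.$$
Since $\Gamma_t^{-T}$ preserves $W_0$-components, all points of $K'^\circ$ over $\Omega_{W_0}$ split. We show that $K'$ differs from $K$ by a shear.

For $\pi\in\Omega_{W_0}$, duality (Ref. 18, Theorem 16.4) gives
$$\phi_\pi(y):=\sup\{s^Ty\mid s\in K^\circ,\ s_{W_0}=\pi\}=\min\{\pi^Tw\mid w\in W_0,\ y-w\in K\}. \tag{20}$$
Define $\phi'_\pi$ from $K'$ in the same way. By splitting, both functions are additive in $\pi$. The first expression shows that $\phi'_{\bar p}=\phi_{\bar p}$, so all these functions have the domain $K+W_0$. Let $\mathcal D$ be its interior. By the second expression, $\Delta_\pi:=\phi'_\pi-\phi_\pi$ vanishes on $E_1\cap\mathcal D$. It is also invariant under translations by $W_0$.

Let $y\in\mathcal D$. After such a translation, we may assume that $y\in K$ and $\phi_{\bar p}(y)=0$. Let $y=y'+y''$ with $y',y''\in K$, and let $\mathcal C\subseteq\mathcal D$ be the set of their strictly positive combinations. Since $\phi_{\bar p}\le0$ on $K$, it vanishes on $\mathcal C$. For small $\pi$,
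$$\phi_{\bar p}=\phi_\pi+\phi_{\bar p-\pi}=\phi'_\pi+\phi'_{\bar p-\pi}.$$
All the summands are convex, so $\phi_\pi$ and $\phi'_\pi$ are linear on $\mathcal C$. By homogeneity, this holds for every $\pi$. Their subdifferentials are therefore constant on $\mathcal C$.

By (S), we can make $\mathcal C$ meet $E_1$. Thus, $\nabla\Delta_\pi(y)\perp E_1$ wherever both functions are differentiable, so $\Delta_\pi$ depends only on $y_{V_0}$. Since every decomposition of $y_{V_0}$ in $\Omega_{V_0}$ lifts to a decomposition $y=y'+y''$, this dependence is additive, and hence linear.

Consequently, $\phi'_\pi(y)=\phi_\pi(y+\Lambda y)$ on $\mathcal D$, for a linear map $\Lambda:E\to W_0$ vanishing on $E_1$. The inequalities $\phi_\pi\le0$ define $K$, and the inequalities $\phi'_\pi\le0$ define $K'$. So, $(I+\Lambda)K'=K$. The map $(I+\Lambda)\Gamma_t$ agrees with $\Gamma_t$ on $E_1$ and has all the required properties. □

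**4.3. Main Theorem.**

**Theorem 4.1.** Let $X\in\mathcal X$, and let $f=f_X$ be a natural barrier. Then, almost every point of $\mathbb R^n$ is a Fatou point.

**Proof.** *Step 1: choice of $x$.* With $N(z)=N_X(\Pi(z))$, define
$$M(z)=\tilde X\cap\big((1,\Pi(z))-\tilde X\big),\qquad M^*(z)=N(z)\cap\big(z-\Pi(z)-N(z)\big).$$
Both multifunctions have nonempty values and closed graphs, so the distance from a fixed point to their values is measurable in $z$. Apply the theorems of Rademacher, Egorov, and Lusin, the last to $\Pi'$ and to the distances from all rational points. We obtain closed sets $S_l$ with $|\mathbb R^n\setminus S_l|\le\delta_l$ such that:

- $\Pi$ is differentiable at the points of $S_l$, uniformly on bounded subsets;
- the restrictions of $\Pi'$, $M$, and $M^*$ to $S_l$ are continuous.

Fix a point $x\notin X$ at which $\Pi$ is differentiable and the conclusion of Proposition 4.1 holds. Let $\epsilon_k\downarrow0$ and $z_k-x=O(\epsilon_k)$. It suffices to prove (4) along a subsequence.

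*Step 2: rescaling.* Let $y_k,A_k,B_k,J_k$ be the values of $y,A,B,y'_z$ at $(\epsilon_k,z_k)$, and put
$$X_k=A_k^{-1}(X-y_k),\qquad f_k(\eta)=f(y_k+A_k\eta),\qquad\sigma_k^0=\nabla f_k(0).$$
Then, $\nabla^2f_k(0)=I$, and $X_k$ contains the unit ball. By (10), $\|\eta\|+(\sigma_k^0)^T\eta\le\kappa$ on $X_k$. By Lemma 4.1, $A_k$ and $B_k$ are bounded. So, we may assume that
$$X_k\to\hat X\in\mathcal X,\qquad\sigma_k^0\to\sigma^0\in\Sigma_{\hat X},\qquad A_k\to A,\qquad B_k\to B,\qquad J_k\to J.$$
By Definition 2.1 and (8), the barrier $\hat f=f_{\hat X}$ has $\nabla\hat f(0)=\sigma^0$ and $\nabla^2\hat f(0)=I$.

Let $V=\ker(I-J)$, $W=\ker J$, and $U=(V\oplus W)^\perp$. The matrices
$$R_k:=\epsilon_k(A_k+B_k)^{-1}=(J_k(I-J_k))^{1/2}$$
converge to a matrix $R$ with range $U$. Since $A_k(I-J_k)=B_kJ_k=\epsilon_kR_k$, we have
$$V_0:=\operatorname{range}A\subseteq V,\qquad W_0:=\operatorname{range}B\subseteq W.$$
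Also, $W_0\ne\{0\}$, because $B\sigma^0=x-\Pi(x)$.

Put $Z_k(\zeta)=y_k+(A_k+B_k)\zeta$ and $Z=\lim Z_k$. For $z=Z_k(\zeta)$, write
$$\Pi(z)=y_k+A_k\eta,\qquad z-\Pi(z)=B_k\sigma.$$
We call $(\eta,\sigma)$ the *exact pair* at $\zeta$. It satisfies $\sigma\in N_{X_k}(\eta)$ and
$$\zeta=J_k\eta+(I-J_k)\sigma. \tag{21}$$
Replacing $\Pi(z)$ by $y(\epsilon_k,z)$ gives the *smoothed pair*, which satisfies $\sigma=\nabla f_k(\eta)$ and (21). The point $z_k$ corresponds to $\zeta_k^0=(I-J_k)\sigma_k^0$, which tends to $\zeta^0=(I-J)\sigma^0$.

*Step 3: boundedness.* Let $\mathcal O=J\operatorname{int}\hat X+(I-J)\Sigma_{\hat X}$. This is an open convex set containing $\zeta^0$. If $\xi^T\zeta$ is bounded above on $\mathcal O$, then $J\xi\in\operatorname{dom}h_{\hat X}$, and $(I-J)\xi$ lies in the polar of this cone. Hence, $\xi^TJ(I-J)\xi\le0$, i.e., $\xi\perp U$. Therefore,
$$\mathcal O=(\operatorname{int}\hat X)_V\times U\times(\Sigma_{\hat X})_W.$$

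For large $k$, both kinds of pairs are bounded, locally uniformly in $\zeta\in\mathcal O$. To see this, let $\zeta^*=J\eta^*+(I-J)\sigma^*$ with $\eta^*,\sigma^*,r$ as in (11). By (5) and (11), either pair satisfies
$$r(\|\eta\|+\|\sigma\|)\le C'+(\eta-\eta^*)^T(\sigma-\sigma^*).$$
Put $\delta=J_k(\eta-\eta^*)+(I-J_k)(\sigma-\sigma^*)$. In an eigenbasis of $J_k$, each coordinate of $\delta$ lies between those of $\eta-\eta^*$ and $\sigma-\sigma^*$. So, the last product is at most $\|\delta\|(\|\eta-\eta^*\|+\|\sigma-\sigma^*\|)$. By (21), $\|\delta\|\le r/2$ for $\zeta$ near $\zeta^*$ and $k$ large, which gives the bound.

Let $O\subset\mathcal O$ be compact. By the bound on smoothed pairs and (9), for all large $l$ and $k$, the ball $\mathcal B_{\epsilon_k}(z_k,l)$ contains $Z_k(O)$ and $x$. By (14),
$$|\{\zeta\in O\mid Z_k(\zeta)\notin S_l\}|\le1/l.$$
Call $\zeta\in\mathcal O$ *good* if, for some $l$, we have $Z_k(\zeta)\in S_l$ for infinitely many $k$. By Fatou's lemma, almost every $\zeta\in\mathcal O$ is good.

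*Step 4: verification of (a) in Proposition 4.2.* Let $\zeta$ be good, and put $z'_k=Z_k(\zeta)$ and $P=\Pi'(Z(\zeta))$. Along a subsequence with $z'_k\in S_l$,
$$\Pi(z'_k+\epsilon_kd)-\Pi(z'_k)=\epsilon_k(Pd+o(1)),\qquad d\in\mathbb R^n. \tag{22}$$
This also holds for $\zeta=\zeta^0$, $z'_k=z_k$, and $P=\Pi'(x)$, by differentiability at $x$. We treat both cases together.

Adding $\epsilon_kd$ to $z'_k$ adds $R_kd$ to $Z_k^{-1}(z'_k)$. Along a further subsequence, the exact pairs at the two points converge to points $(\eta,\sigma)$ and $(\eta+\dot\eta,\sigma+\dot\sigma)$ in the graph of $N_{\hat X}$. By (21), both limits have the components $\eta_V=v:=\zeta_V$ and $\sigma_W=p:=\zeta_W$. By (22),
$$R\dot\eta=(I-J)Pd,\qquad R\dot\sigma=J(I-P)d.$$
Since $R$ has range $U$ and $P$ is symmetric,
$$P=I\ \text{on }V,\qquad P=0\ \text{on }W,\qquad PU\subseteq U. \tag{23}$$
Let $D=(J(I-J)^{-1})^{1/2}$ on $U$. For $d\in U$, we obtain $\dot\eta_U=D^{-1}Pd$ and $\dot\sigma_U=D(I-P)d$.

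Consider the convex function
$$\ell_{v,p}(u)=-\sup\{p^T\eta'\mid\eta'\in\hat X,\ \eta'_V=v,\ \eta'_U=u\}.$$
It is proper, and its domain has interior points in $U$. We have shown that
$$\sigma_U+D(I-P)d\in\partial\ell_{v,p}(\eta_U+D^{-1}Pd),\qquad d\in U.$$
A subdifferential of such a function contains no line. Hence, $P_U:=P|_U$ is invertible, and $\ell_{v,p}$ is a finite quadratic function with Hessian
$$Q=D(P_U^{-1}-I)D. \tag{24}$$

In particular, the projection of $\hat X$ onto $V\oplus U$ contains a translate of $U$. So, $\ell_{v,p}(u)$ is finite and continuous for $(v,u,p)\in\mathcal O$. By density, it is quadratic in $u$ for every $(v,p)$. Its Hessian $Q(v,p)$ is positive definite, because the conjugate of $\ell_{v,p}$ is finite on the open set $\{\sigma'_U\mid\sigma'\in\Sigma_{\hat X},\ \sigma'_W=p\}$.

By (24), $Q$ agrees almost everywhere with a function of $Z(\zeta)=\Pi(x)+Av+Bp$. By continuity and Fubini's theorem, it depends only on $(v_0,p_0)$.

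Let $K$ and $K_k$ be the cones over $\hat X$ and $X_k$. Adjoin the new coordinate to $V$ and to $V_0$. Then, $L((1,v),u,p)=-\ell_{v,p}(u)$, and (a) follows by homogeneity.

*Step 5: verification of (b).* Let $\zeta$ be good, with $z'_k\in S_l$ tending to $z'=Z(\zeta)$ and with exact pairs $(\eta_k,\sigma_k)\to(\eta,\sigma)$. Then, $(1,\eta)$ and $(-\sigma^T\eta,\sigma)$ form a pair for $K$. We show that both split.

The maps $T_k(\lambda,\eta')=(\lambda,\lambda y_k+A_k\eta')$ send $K_k$ onto $\tilde X$. Their limit $T$ has kernel $V_0^\perp$ and sends $K$ into $\tilde X$. Suppose that $(1,\eta)_{V_0}=c+c'$ with $c,c'\in\Omega_{V_0}$. Then, $Tc\in M(z')$. By continuity on $S_l$, there are $m_k\in M(z'_k)$ with $m_k\to Tc$. The points $T_k^{-1}m_k$ lie in $K_k\cap((1,\eta_k)-K_k)$, and they are bounded because $K$ is pointed. Any accumulation point lies in $K\cap((1,\eta)-K)$ and has $V_0$-component $c$.

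For the polar cone, let $\sigma^*\in\Sigma_{\hat X}$ and $y\in X$. By (11) and (13),
$$(B_k\sigma^*)^T(y-\Pi(z'_k))\le C\epsilon_k^2.$$
Thus, $B\Omega_{W_0}\subseteq N(z')$. If $\sigma_{W_0}=\pi+\pi'$ with $\pi,\pi'\in\Omega_{W_0}$, it follows that $B\pi\in M^*(z')$. Choose $m_k\in M^*(z'_k)$ with $m_k\to B\pi$, and put $\sigma'_k=B_k^{-1}m_k$. Both $\sigma'_k$ and $\sigma_k-\sigma'_k$ belong to $N_{X_k}(\eta_k)$. So, $(-\eta_k^T\sigma'_k,\sigma'_k)$ is a summand of $(-\eta_k^T\sigma_k,\sigma_k)$ in $K_k^\circ$. As before, an accumulation point gives the required splitting.

Finally, (15) and (21) give $\zeta_U=J\eta_U+(I-J)(Q\eta_U-a)$. The matrix $J+(I-J)Q=(I-J)(D^2+Q)$ is invertible on $U$. So, the passage from $(v,\eta_U,p)$ to $\zeta$ is a homeomorphism, and the pairs just constructed, with their first members rescaled, lie over a dense subset of $\Omega$.

*Step 6: conclusion.* The maps $\Gamma_t$ of Proposition 4.2 preserve the first coordinate. They therefore restrict to affine automorphisms of $\hat X$ with determinant one, and these leave $\hat f$ invariant. Apply (17) to $y=(1,\eta)$ and $s=(0,\nabla\hat f(\eta))$. Its left side is zero, so
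$$\nabla_U\hat f(\eta)=Q\eta_U-a, \tag{25}$$
where $Q$ and $a$ are evaluated at $v=(1,\eta_V)$, $p=\nabla_W\hat f(\eta)$. The map $\eta\mapsto(\eta_V,\nabla_W\hat f(\eta))$ is a submersion near zero. Hence, (25) holds for almost every $\eta$ near zero, and then for all such $\eta$ by continuity.

Since $\nabla^2\hat f(0)=I$, the level set of this submersion through zero has tangent space $U$. On it, $Q$ and $a$ are constant. Differentiating (25) along it gives $Q=I$. These are the values of $(v,p)$ that belong to $\zeta^0$, so (24) applies with $P=\Pi'(x)$ and yields
$$P_U^{-1}-I=D^{-2}=(J|_U)^{-1}-I.$$
Together with (23), this proves that $J=\Pi'(x)$.

Now let $(\eta_k,\sigma_k)\to(\eta,\sigma)$ be the exact pairs at $\zeta_k^0$. By (15) and by (25) at zero, $(\sigma-\sigma^0)_U=Q\eta_U=\eta_U$. By (21), $J\eta_U+(I-J)(\sigma-\sigma^0)_U=0$. So, both vectors vanish, and
$$\epsilon_k^{-1}(\Pi(z_k)-y_k)=R_k\big(\eta_k-(\sigma_k-\sigma_k^0)\big)\to0.$$
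This completes the proof of (4). □

## 5. Counterexamples

**Example 5.1.** *The exceptional set may contain points near which $\Pi$ is analytic.* Let
$$X=\{(v,u,w)\mid|v|\le1,\ w\ge0,\ u^2\le2w(1-v^2)\},\qquad x=(0,0,-1).$$
The boundary is analytic near $\Pi(x)=0$, and $\Pi'(x)=\operatorname{diag}(1,1/2,0)$. For both barriers of Section 2.3, symmetry shows that $y(\epsilon,x)=(0,0,w)$ and that the Hessian there is diagonal.

For the entropic barrier, the inverse Hessian is the covariance of the density proportional to $e^{-pw'}$ on $X$, where $w'$ is the third coordinate and $\epsilon^2p\to1$. The variance of $u$ is
$$p^{-1}\int_{-1}^1(1-v^2)^{3/2}dv\Big/\int_{-1}^1(1-v^2)^{1/2}dv=3/(4p).$$
So, the middle entry of $y'_z(\epsilon,x)$ tends to $3/7$.

For the universal barrier, the Hessian is the covariance of $s=(\tau,\sigma,-p)$ under the density proportional to $e^{-h_X(s)-wp}$, and $\epsilon^2\mathbb Ep\to1$. Substitute $r=\sigma^2/(2p)$ and $\tau=2rt$. The density becomes proportional to $(pr)^{1/2}e^{-wp-r\psi(t)}$, where $\psi(t)=1+t^2$ for $|t|\le1$ and $\psi(t)=2|t|$ otherwise. Thus,
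$$\mathbb Er=\tfrac32\int\psi^{-5/2}\Big/\int\psi^{-3/2}=3/4,\qquad\mathbb E\sigma^2=\tfrac32\,\mathbb Ep.$$
The middle entry now tends to $2/5$. In both cases, Jacobian consistency fails at $x$.

**Example 5.2.** *Self-concordance alone is not sufficient.* Let $X=\{(u,w)\mid r:=w-u^2/2\ge0\}$. Choose a smooth function $\chi$ supported in $(1/2,2)$ and equal to one near $1$, and put
$$f=2(-\log r+\delta\psi),\qquad\psi=\sum_{j\in\mathbb Z}\chi(4^jr)\cos(2^ju).$$
The affine automorphisms $(u,r)\mapsto(tu+c,t^2r)$ act transitively on $\operatorname{int}X$. Using them to move any point to $(0,1)$, we see that the first three derivatives of $\psi$ are uniformly bounded in the local norm of $-\log r$. Hence, $f$ is a self-concordant barrier for small $\delta>0$.

Any $x\notin X$ has the form $(\bar u,\bar u^2/2)+\lambda(\bar u,-1)$ with $\lambda>0$. Let $y$ have $r=4^{-j}$ and $u=2^{-j}\pi i$, where $i$ is an integer of prescribed parity and $u-\bar u=O(2^{-j})$. Put $\epsilon^2=\lambda r/2$ and $\xi=(u,-1)$. Then, $y=y(\epsilon,z)$ for $z=y+\lambda\xi=x+O(\epsilon)$, and
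$$\epsilon^2\nabla^2f(y)=\lambda\big[\xi\xi^T/r+(1-(-1)^i\delta)e_1e_1^T\big].$$
As $j\to\infty$, the two parities give different limits of $y'_z$. So, no point outside $X$ is a Fatou point.

**Example 5.3.** *The restriction $z-x=O(\epsilon)$ cannot be dropped.* Let $X$ be a planar convex body whose corners are dense in its boundary. Then, $\Pi$ is locally constant on a dense open subset of the exterior. If $y'_z$ has an unrestricted limit at an exterior point $x$, then (7) shows that $\Pi$ is strictly differentiable at $x$, and so $\Pi'(x)=0$. This cannot hold almost everywhere, because $\Pi$ is not constant on the connected exterior.

## 6. Smoothing Newton Method and Convergence Analysis

Define the smoothing function
$$G_\epsilon(z)=F(y(\epsilon,z))+z-y(\epsilon,z).$$
The algorithm of Ref. 1 keeps $\epsilon$ below the squared residual. The following local method makes it equal to the residual, so that the approach to a solution is nontangential.

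**Algorithm 6.1.**

Step 0. Choose $z^0\in\mathbb R^n$, and let $k:=0$.

Step 1. Let $\epsilon_k:=\|H(z^k)-q\|$. If $\epsilon_k=0$, stop.

Step 2. Solve $G'_{\epsilon_k}(z^k)d=q-G_{\epsilon_k}(z^k)$. Let $z^{k+1}:=z^k+d$, increase $k$ by one, and return to Step 1.

**Theorem 6.1.** Let $X$ and $f$ be as in Theorem 3.1 or Theorem 4.1, and let $F$ be continuously differentiable on an open set containing $X$. For almost every $q$, every solution $z^*$ of (1) has the following properties.

(i) From any point sufficiently close to $z^*$, Algorithm 6.1 is well defined, and it either stops at $z^*$ or converges to $z^*$ Q-superlinearly.

(ii) For small $\epsilon$, the equation $F(y)+\epsilon^2\nabla f(y)=q$ has a solution $y_\epsilon=\Pi(z^*)+o(\epsilon)$ such that
$$\big(F'(y_\epsilon)+\epsilon^2\nabla^2f(y_\epsilon)\big)^{-1}\to\Pi'(z^*)H'(z^*)^{-1}.$$

**Proof.** The locally Lipschitz map $H$ sends null sets to null sets. By the area formula (Ref. 19), it also sends $\{\det H'=0\}$ to a null set. So, for almost every $q$, every solution $z^*$ is a Fatou point with $H'(z^*)$ nonsingular. By (4), when $z-z^*=O(\epsilon)$,
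$$G_\epsilon(z)=q+H'(z^*)(z-z^*)+o(\epsilon),\qquad G'_\epsilon(z)\to H'(z^*). \tag{26}$$
Near $z^*$, the residual $\|H(z)-q\|$ is bounded above and below by positive multiples of $\|z-z^*\|$. Thus, (26) gives $z^{k+1}-z^*=o(\|z^k-z^*\|)$, which proves (i).

By (26), the map $z\mapsto z-H'(z^*)^{-1}(G_\epsilon(z)-q)$ is a contraction of the ball $\|z-z^*\|\le\epsilon$ for small $\epsilon$. Its fixed point is $z_\epsilon=z^*+o(\epsilon)$. Put $y_\epsilon=y(\epsilon,z_\epsilon)$. Then, (ii) follows from (4), (6), and the identity $G'_\epsilon=(F'+\epsilon^2\nabla^2f)y'_z$. □

**Corollary 6.1.** Let $X$ be any convex body, and let $C(s)$ be the covariance matrix of the density proportional to $e^{s^Ty}$ on $X$. For almost every $q$,
$$\lim_{t\to\infty}t\,C(tq)=\nabla^2h_X(q),$$
where the right side is the Alexandrov Hessian.

**Proof.** Apply Theorem 6.1(ii) to the entropic barrier, with $F=0$ and $t=\epsilon^{-2}$. The limit is $P(I-P)^{-1}$, where $P=\Pi'(z^*)$. For almost every $q$, the map $\partial h_X$ is differentiable at $q$ (Ref. 15, Theorem 12.65). Differentiating $\Pi(z)\in\partial h_X(z-\Pi(z))$ at $z^*$ then gives $P=\nabla^2h_X(q)(I-P)$. □

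## 7. Final Remarks

The linear independence condition of Ref. 1 gives Jacobian consistency at a prescribed point and for unrestricted limits. For almost every point and for nontangential limits, we have shown that it is unnecessary. With a natural barrier, no regularity of the boundary is needed at all.

The results give no rate in (4), and Theorem 6.1 is local. The universal and entropic barriers are in general expensive to evaluate, so Theorem 4.1 makes no claim about computational cost. It would be useful to know which other self-concordant barriers satisfy (4) almost everywhere.

## References

1. QI, L., and SUN, D., *Smoothing Functions and Smoothing Newton Method for Complementarity and Variational Inequality Problems*, Journal of Optimization Theory and Applications, Vol. 113, pp. 121–147, 2002.
2. CHEN, X., QI, L., and SUN, D., *Global and Superlinear Convergence of the Smoothing Newton Method and Its Application to General Box Constrained Variational Inequalities*, Mathematics of Computation, Vol. 67, pp. 519–540, 1998.
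3. NESTEROV, Y., and NEMIROVSKII, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, Pennsylvania, 1994.
4. BUBECK, S., and ELDAN, R., *The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier*, arXiv:1412.1587, 2014.
5. FIACCO, A. V., *Sensitivity Analysis for Nonlinear Programming Using Penalty Methods*, Mathematical Programming, Vol. 10, pp. 287–311, 1976.
6. CHUA, C. B., and LI, Z., *A Barrier-Based Smoothing Proximal Point Algorithm for NCPs over Closed Convex Cones*, SIAM Journal on Optimization, Vol. 23, 2013.
7. CHUA, C. B., and HIEN, L. T. K., *A Superlinearly Convergent Smoothing Newton Continuation Algorithm for Variational Inequalities over Definable Sets*, SIAM Journal on Optimization, Vol. 25, pp. 1034–1063, 2015.
8. SCHÜTT, C., and WERNER, E., *The Convex Floating Body*, Mathematica Scandinavica, Vol. 66, pp. 275–290, 1990.
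9. BENZÉCRI, J. P., *Sur les Variétés Localement Affines et Localement Projectives*, Bulletin de la Société Mathématique de France, Vol. 88, pp. 229–332, 1960.
10. CAFFARELLI, L. A., and GUTIÉRREZ, C. E., *Real Analysis Related to the Monge–Ampère Equation*, Transactions of the American Mathematical Society, Vol. 348, pp. 1075–1092, 1996.
11. NESTEROV, Y., and TODD, M. J., *On the Riemannian Geometry Defined by Self-Concordant Barriers and Interior-Point Methods*, Foundations of Computational Mathematics, Vol. 2, pp. 333–361, 2002.
12. VAVASIS, S. A., and YE, Y., *A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix*, Mathematical Programming, Vol. 74, pp. 79–120, 1996.
13. CARAVENNA, L., and DANERI, S., *The Disintegration of the Lebesgue Measure on the Faces of a Convex Function*, Journal of Functional Analysis, Vol. 258, pp. 3604–3661, 2010.
14. NESTEROV, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, Massachusetts, 2004.
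15. ROCKAFELLAR, R. T., and WETS, R. J. B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
16. LEE, Y. T., and YUE, M. C., *Universal Barrier Is n-Self-Concordant*, Mathematics of Operations Research, Vol. 46, pp. 1129–1148, 2021.
17. CHEWI, S., *The Entropic Barrier Is n-Self-Concordant*, Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, Springer, Vol. 2327, 2023.
18. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
19. EVANS, L. C., and GARIEPY, R. F., *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, Florida, 1992.
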